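# On the Exact Price of Perception Errors in Network User Equilibria with Separable Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who overestimate arc travel times by factors of at most $1+\kappa$ settle in a satisficing user equilibrium. For separable travel times, we determine exactly how much such errors can increase the total travel time over the perfectly rational equilibrium. When all drivers share one perception, we obtain the worst-case ratio for every class of travel time functions that contains the constants. For affine functions it is $1+\frac{\kappa}{2}+\frac12\sqrt{\kappa(1+\kappa)}$. When several groups with different perceptions have the same origin and destination, we obtain the ratio for polynomials with nonnegative coefficients and every vector of group shares. When perceptions depend on the origin–destination pair, two pairs already approach the full price of satisficing, again for every class that contains the constants. All lower bounds come from explicit networks.

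**Keywords:** perception error; satisficing; deviation ratio; user equilibrium

## 1 Introduction

A boundedly rational person, in the sense of Simon (1955), may miss the best alternative for two reasons. The person may be content with a good one, or may be mistaken about which one is best. In route choice, the first reason leads to a *satisficing user equilibrium*, where each driver's path takes at most $1+\kappa$ times the minimum. The second leads to a *user equilibrium with perception errors* (UE-PE), where drivers optimize against distorted arc travel times.

Takalloo and Kwon (2020) connect the two notions. They define the *price of satisficing* (PoSat) as the worst-case total travel time among satisficing drivers, relative to the perfectly rational user equilibrium (PRUE). They consider two perception models: UE-PE-V, where all drivers make the same errors, and UE-PE-X, where the errors depend on the origin–destination (OD) pair. Both produce satisficing flows. For UE-PE-V with monomial travel times of degree $n$, they prove the bound $(1+\kappa)^{n+1}$. They use UE-PE-X as a substitute for satisficing in their computations.

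Cheng and Jiang (2026) have since found the exact PoSat for polynomial travel times, which is $1+\sqrt{n\kappa}+O(\kappa)$ for small $\kappa$. Their bound does not say how much of this loss perception errors can cause.

Our contribution is the exact price of both perception models, for separable travel times and every $\kappa>0$. The answer depends on how far drivers can disagree.

- **One perception.** Theorem 1 replaces the monomial bound $(1+\kappa)^{n+1}$ by the best possible constant, which is $1+O(\kappa^2)$. Theorem 2 gives the exact price for every function class that contains the constants. For polynomials of degree $n$ with nonnegative coefficients, the relative loss is asymptotic to $\frac12\sqrt{n\kappa}$ for small $\kappa$ and to $\kappa$ for large $\kappa$.
- **Several groups on the same trip.** For these polynomials, Theorem 3 expresses the exact price for $K$ groups with any shares $q_1,\dots,q_K$ as a program in $2K$ variables. We solve it for equal shares. If no group is a majority, the relative loss for small $\kappa$ is asymptotic to $\sqrt{n\kappa(1-\sum_w q_w^2)}$. For large $\kappa$, a second group of any fixed positive share raises the order of the price from $\kappa$ to $\kappa^{n+1}$.
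- **Two different trips.** For every class that contains the constants, Theorem 4 shows that UE-PE-X with two OD pairs has the same worst case as satisficing with arbitrarily many.

The price of UE-PE-V is the *deviation ratio* of Kleer and Schäfer (2016). For one OD pair it is also the mean–variance *price of risk aversion* of Nikolova and Stier-Moses (2015). Tight bounds in terms of network size are known for a common origin. The bounds in terms of the function class, due to Lianeas et al. (2016), Kleer and Schäfer (2016) and Meir and Parkes (2018), do not tend to one as the errors vanish. Theorem 2 replaces them by the exact value. For heterogeneous populations, Kleer and Schäfer (2017) give tight bounds on series-parallel networks when users differ in their sensitivity to a common deviation. Meir and Parkes (2018) compare diverse biased populations with the system optimum.

Our upper bounds use variational inequalities in the manner of Correa et al. (2004). Like Cheng and Jiang (2026), we use the equilibrium conditions of both flows together with Jensen's inequality. Our main construction is a periodic corridor, related to the generalized Braess graphs of Roughgarden (2006), that realizes a separate load ratio for each group.

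Section 2 fixes the notation. Section 3 gives necessary conditions for UE-PE flows and builds the corridor. Section 4 proves the main results, Section 5 evaluates them, and Section 6 lists open questions.

## 2 Notation and Definitions

### 2.1 Flows and Travel Time Functions

An instance has a finite directed graph with arc set $\mathcal A$, and finitely many OD pairs $w$ with demands $Q_w>0$. Parallel arcs are allowed, and each pair may use all simple paths between its endpoints. The flow of pair $w$ on arc $a$ is $x_a^w$, and $v_a=\sum_w x_a^w$.

Travel time functions $t_a(v_a)$ are always separable, continuous, nonnegative and nondecreasing. The total travel time is $Z(v)=\sum_a t_a(v_a)v_a$. For an integer $n\ge1$, let $\mathcal T_n$ be the class of polynomials of degree at most $n$ with nonnegative coefficients. Let $\mathcal M_n$ be the class of monomials $bv^n$ with $b>0$. A class *contains the constants* if it includes every nonnegative constant function. Throughout,
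$$\kappa>0,\qquad r=1+\kappa .$$

### 2.2 Equilibria

A feasible flow $v^0$ is a PRUE if every used path is shortest. In that case
$$\sum_a t_a(v_a^0)(v_a-v_a^0)\ge0\quad\text{for every feasible } v. \tag{1}$$
All PRUE flows of an instance have the same total travel time, which we assume is positive.

**Definition 1.** A flow is a *multiplicative satisficing user equilibrium* (MSatUE) if every used path takes at most $r$ times as long as a shortest path of its OD pair.

**Definition 2.** A flow solves *UE-PE-X* if there are multipliers $\lambda_a^w\in[1,r]$ such that each pair $w$ uses only paths that are shortest under the perceived times $\lambda_a^w t_a(v_a)$. It solves *UE-PE-V* if the multipliers can be chosen independently of $w$.

Dividing the multipliers by $r$ gives the interval $[1/r,1]$ of Takalloo and Kwon (2020), with the same equilibria.

### 2.3 Price of Perception Errors

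For a class $\mathcal T$, consider the supremum of $Z(v)/Z(v^0)$ over all instances with functions in $\mathcal T$. We denote it by $\mathsf{PoPE}^V_\kappa(\mathcal T)$, $\mathsf{PoPE}^X_\kappa(\mathcal T)$ or $\mathsf{PoSat}_\kappa(\mathcal T)$ when $v$ ranges over UE-PE-V, UE-PE-X or MSatUE flows, respectively. A path that is perceived as shortest is within a factor $r$ of being shortest, so
$$\mathsf{PoPE}^V_\kappa(\mathcal T)\le \mathsf{PoPE}^X_\kappa(\mathcal T)\le \mathsf{PoSat}_\kappa(\mathcal T). \tag{2}$$

We allow OD pairs to have the same endpoints. When all $K$ pairs have the same origin and the same destination, we call them *groups*. Their shares are $q_w=Q_w/Q$, where $Q=\sum_wQ_w$. We write $\Pi_{\kappa,n}(q)$ for the supremum of $Z(v)/Z(v^0)$ over UE-PE-X flows in such instances, with shares $q$ and functions in $\mathcal T_n$.

## 3 User Equilibria with Perception Errors

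We begin with the inequalities behind the upper bounds. Part (c) is due to Christodoulou et al. (2011).

**Lemma 1.**

(a) If $x$ solves UE-PE-X and $y$ is any feasible arc flow for pair $w$ alone, then
$$\sum_a t_a(v_a)x_a^w\le\sum_a t_a(v_a)\big(ry_a-\kappa\min\{x_a^w,y_a\}\big).$$

(b) If $v$ solves UE-PE-V, then
$$\sum_a t_a(v_a)(v_a-v_a^0)\le\kappa\sum_{a:\,v_a\le v_a^0}t_a(v_a)(v_a^0-v_a).$$

(c) If $v$ is an MSatUE, then $Z(v)\le r\sum_a t_a(v_a)v_a^0$.

*Proof.* For (a), we have $\sum_a\lambda_a^wt_a(v_a)(x_a^w-y_a)\le0$. For $\lambda\in[1,r]$,
$$\lambda(x-y)\ge x-y-\kappa\max\{y-x,0\}=x-ry+\kappa\min\{x,y\}.$$
This proves (a), and the same argument for the total flows proves (b). For (c), the total $Z(v)$ is at most $r$ times the demand-weighted sum of shortest path times at $v$. That sum is at most $\sum_at_a(v_a)v_a^0$. ∎

The next lemma turns a few numerical conditions into a network.

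**Lemma 2 (Corridor).** Let demands $Q_1,\dots,Q_K$, travel time functions $g_1,\dots,g_K$, constants $b,d_1,\dots,d_K\ge0$ and positive integers $k,m_1,\dots,m_K$ be given. Put $z=Q/k$, $u_w=Q_w/m_w$ and
$$\sigma_0=\frac{b+\sum_wg_w(z)}{k},\qquad \sigma_w=\frac{g_w(u_w)+d_w}{m_w},\qquad Y=b+\sum_wg_w(u_w).$$
Suppose that $\sigma_0>0$ and that, for every $w$,
$$\frac{g_w(z)+d_w}{m_w}\ge\sigma_0,\qquad \sigma_w=\frac{rY-\kappa g_w(u_w)}{k}. \tag{3}$$
Then there are acyclic networks with one origin and one destination, using only the $g_w$ and constants, with UE-PE-X flows for these $K$ groups such that
$$\frac{Z(v)}{Z(v^0)}\longrightarrow\sum_w q_w\frac{\sigma_w}{\sigma_0}.$$

*Proof.* **The network.** Let $N$ be large. Besides the origin $O$ and the destination $D$, take nodes $(i,j)$ for $1\le i\le N$ and $0\le j\le K$. Include the following *internal* arcs whenever both ends exist.

| Arc | From | To | Travel time | Advance |
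|---|---|---|---|---|
| road of type $w$ | $(i,w-1)$ | $(i,w)$ | $g_w$ | $0$ |
| express link | $(i,K)$ | $(i+k,0)$ | $b$ | $k$ |
| link of type $w$ | $(i,w)$ | $(i+m_w,w-1)$ | $d_w$ | $m_w$ |

The network is acyclic, since these arcs increase $(i,j)$ lexicographically. The roads and express links form $k$ disjoint paths, which we call $0$-*strands*. The roads and links of type $w$ form $m_w$ disjoint paths, the $w$-*strands*. Extend each strand by its own entry arc from $O$ and its own exit arc to $D$. Their constant times are chosen below.

**The flows.** Let $v^0$ send $z$ along each $0$-strand, so that every road carries $z$. In $v$, group $w$ sends $u_w$ along each $w$-strand, so that every road of type $w$ carries $u_w$. Group $w$ has multiplier $1$ on its own strands and $r$ on all other arcs.

Let $\ell^0$ be the arc times at $v^0$, and let $\ell^w$ be the times perceived by group $w$ at $v$. We must show that the $\omega$-strands are shortest under $\ell^\omega$ for each $\omega\in\{0,\dots,K\}$.

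**Internal arcs.** Internal lengths do not depend on $i$. Forgetting $i$ gives a graph on $\{0,\dots,K\}$. Its only simple cycles are a long cycle, made of all roads and the express link, and for each $w$ a short cycle, made of the road and link of type $w$. Call the length of a cycle divided by its total advance its *pace*.

Under $\ell^0$, the long cycle has pace $\sigma_0$, which is minimal by (3). Under $\ell^w$, the short cycle of type $w$ and the long cycle both have pace $\sigma_w$, again by (3). Another short cycle, of type $w'$, has pace $r\sigma_{w'}$. This is at least $\sigma_w$, because (3) places $\sigma_1,\dots,\sigma_K$ in $[Y/k,\,rY/k]$.

Thus the lengths $\ell^\omega-\sigma_\omega\cdot(\text{advance})$ have no negative cycle, and they admit node potentials $p_j^\omega$. Put $\pi^\omega(i,j)=\sigma_\omega i+p_j^\omega$. On every internal arc,
$$\ell^\omega_a\ge\pi^\omega(\text{head of }a)-\pi^\omega(\text{tail of }a). \tag{4}$$
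Equality holds on the $\omega$-strands, since their cycle has reduced length zero.

**Entry and exit arcs.** For a constant $L$, put $L_0=L$ and $L_w=\sqrt r\,L$ for $w\ge1$. Set
$$\pi^\omega(O)=-L_\omega,\qquad \pi^\omega(D)=L_\omega+\sigma_\omega N.$$
Give each entry or exit arc of an $\omega$-strand the time that makes (4) an equality for that $\omega$. Every strand starts at a bounded index $i$ and ends within a bounded distance of $i=N$. Hence the right side of (4) is $L_\omega+O(1)$ on every entry and exit arc, where $O(1)$ is independent of $N$ and $L$.

Under $\ell^0$, the entry and exit arcs of the other strands have length $\sqrt rL+O(1)$, against a potential difference of $L+O(1)$. Under $\ell^w$, those of the other strands have length at least $rL+O(1)$, against $\sqrt rL+O(1)$. Since $r>1$, we can fix $L$, independently of $N$, so that all times are nonnegative and (4) holds on every arc.

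The $\omega$-strands are therefore shortest under $\ell^\omega$. So $v^0$ is a PRUE and $v$ solves UE-PE-X. An $\omega$-strand has true time $2L_\omega+\sigma_\omega N$ in the flow that uses it. Letting $N\to\infty$ gives the stated ratio. ∎

Each group in this construction is correct about every arc it uses. Its own trips would never reveal its errors.

## 4 Bounding the Price of Perception Errors

### 4.1 Lessons from the Deviation Ratio

Kleer and Schäfer (2016), sharpening the bound of Lianeas et al. (2016), show that
$$\mathsf{PoPE}^V_\kappa(\mathcal T)\le\frac{r}{1-\hat\mu},\qquad \hat\mu=\sup_{t\in\mathcal T,\ u,z\ge0}\frac{z\,(t(u)-rt(z))}{u\,t(u)}, \tag{5}$$
whenever $\hat\mu<1$. This bound also holds against the system optimum, so it cannot fall below the price of anarchy. For affine functions it tends to $4/3$ as $\kappa\to0$. To do better, we use the fact that $v^0$ is itself an equilibrium.

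### 4.2 Cases with a Common Perception and Monomial Travel Times

We first find the best constant in Theorem 1 of Takalloo and Kwon (2020).

**Theorem 1.** Let $h=r^{1/n}$. Then
$$\mathsf{PoPE}^V_\kappa(\mathcal M_n)=\frac{n^n}{(n+1)^{n+1}}\cdot\frac{(rh-1)^{n+1}}{r(h-1)\kappa^n},$$
and the value is attained on two parallel arcs.

*Proof.* Call the right side $\rho$. For $c>1$ and $u,z\ge0$, maximizing $cu^nz-(c-1)u^{n+1}$ over $u$ gives
$$u^{n+1}\le F(c)z^{n+1}+cu^n(u-z),\qquad F(c)=\frac{n^nc^{n+1}}{(n+1)^{n+1}(c-1)^n}.$$
Let $\alpha=\frac{rh-1}{r(h-1)}$. Then $\alpha-1=\frac{\kappa}{r(h-1)}$ and $r\alpha-1=\frac{h\kappa}{h-1}$, so $F(\alpha)=F(r\alpha)=\rho$. By linearity in $\lambda$,
$$u^{n+1}\le\rho z^{n+1}+\alpha\lambda u^n(u-z)\quad\text{for all }\lambda\in[1,r].$$
Apply this with $(u,z,\lambda)=(v_a,v_a^0,\lambda_a)$, multiply by the coefficient of $t_a$, and sum over the arcs. Since $\sum_a\lambda_at_a(v_a)(v_a-v_a^0)\le0$, we get $Z(v)\le\rho Z(v^0)$.

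For the lower bound, send unit demand over two parallel arcs with times $(v_1/y)^n$ and $(v_2/(1-y))^n$, where $0<y<1$. The PRUE has total time $1$. With multipliers $(1,r)$, the equilibrium flow is proportional to $(hy,1-y)$. Its total time is
$$\frac{1+y(rh-1)}{(1+y(h-1))^{n+1}}.$$
This expression equals $1$ at $y=0$ and at $y=1$, so it has a stationary point between them. There $1+y(h-1)=\frac{(n+1)h\kappa}{n(rh-1)}$, and the expression equals $\rho$. ∎

For small $\kappa$, the value is $1+\frac{n+1}{8n}\kappa^2+O(\kappa^3)$. For $n=1$ it is the classical Kantorovich constant $(1+r)^2/(4r)$.

### 4.3 Cases with a Common Perception and General Separable Travel Times

For a class $\mathcal T$, define
$$\nu=\sup\left\{\frac{z\,(t(u)-rt(z))}{u\,(t(u)-t(z))}\ :\ t\in\mathcal T,\ 0<z<u,\ t(u)>rt(z)\right\}\in[0,1], \tag{6}$$
with $\nu=0$ if the set is empty.

**Theorem 2.** If $\mathcal T$ contains the constants, then
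$$\mathsf{PoPE}^V_\kappa(\mathcal T)=1+\frac{\kappa}{1-\nu},$$
which is infinite when $\nu=1$. The supremum is the same over acyclic networks with one OD pair.

*Proof.* **Upper bound.** Assume $\nu<1$, and write $\Delta_a=t_a(v_a)-t_a(v_a^0)$. If $v_a>v_a^0$, then
$$v_a^0\big(\Delta_a-\kappa t_a(v_a^0)\big)\le\nu v_a\Delta_a.$$
This follows from (6) when the left side is positive, and it is trivial otherwise. Rearranging,
$$(1-\nu)v_a\Delta_a\le(v_a-v_a^0)\Delta_a+\kappa v_a^0t_a(v_a^0).$$
If $v_a\le v_a^0$, then $(1-\nu)v_a\Delta_a\le0\le(v_a-v_a^0)\Delta_a$. Now
$$Z(v)-Z(v^0)=\sum_av_a\Delta_a+\sum_at_a(v_a^0)(v_a-v_a^0),$$
and the last sum is nonnegative by (1). Therefore
$$(1-\nu)\big(Z(v)-Z(v^0)\big)\le\sum_at_a(v_a)(v_a-v_a^0)+\kappa\sum_{a:\,v_a>v_a^0}v_a^0t_a(v_a^0).$$
By Lemma 1(b) and monotonicity, the first sum on the right is at most $\kappa\sum_{a:\,v_a\le v_a^0}v_a^0t_a(v_a^0)$. So the right side is at most $\kappa Z(v^0)$.

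**Lower bound.** Two parallel arcs with constant times $1$ and $r$ give the ratio $r$, which settles the case $\nu=0$.

Otherwise take $(t,z,u)$ as in (6), and let $\Delta=t(u)-t(z)$. By continuity, it suffices to treat $u/z=k/m_1$ with positive integers $k,m_1$. Apply Lemma 2 with $K=1$, $Q=kz$, $g_1=t$ and
$$b=\frac{(u-z)\Delta}{\kappa z},\qquad d_1=\frac{(u-z)(t(u)-rt(z))}{\kappa u}.$$
Substitution gives
$$u\,(t(z)+d_1)=z\,(t(z)+b),\qquad u\,(t(u)+d_1)=z\,(t(u)+rb),$$
so both conditions in (3) hold with equality. The limiting ratio is
$$\frac{\sigma_1}{\sigma_0}=1+\frac{u\Delta}{z(t(z)+b)}=1+\frac{\kappa u\Delta}{u\Delta-z(t(u)-rt(z))}.$$
Its supremum is $1+\kappa/(1-\nu)$. ∎

For $t\in\mathcal T_n$ and $s\ge1$, we have $t(sz)\le s^nt(z)$, with equality for $t(v)=v^n$. Hence for polynomials
$$\nu=\max_{s>1}\frac{s^n-r}{s(s^n-1)}.$$
At the maximum, $\tau=s^n$ is the larger root of $(\tau-1)^2=\kappa((n+1)\tau-1)$. For $n=1$, this gives
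$$\mathsf{PoPE}^V_\kappa(\mathcal T_1)=1+\frac\kappa2+\frac{\sqrt{\kappa(1+\kappa)}}2 .$$
For every $n$ we have $\nu\le r^{-1/n}$, so the price is asymptotic to $\kappa$ as $\kappa\to\infty$.

Theorem 2 also gives the exact mean–variance price of risk aversion for mean travel times in $\mathcal T$. There, $(\lambda_a-1)t_a$ is the variance multiplied by the risk-aversion coefficient, and $\kappa$ is that coefficient times the bound on the variance-to-mean ratio.

### 4.4 Cases with Several Groups on the Same Trip

Fix shares $q_1,\dots,q_K$. For variables $A_w\ge0$ and $s_w\ge1$, put
$$Y=1+\sum_wA_w(s_w^n-1),\qquad c_w=rY-\kappa A_ws_w^n,$$
and consider the constraints
$$\sum_wA_w\le1,\qquad q_wc_w\ge A_ws_w^{n+1},\qquad q_w(c_w-1)\ge A_ws_w(s_w^n-1)\quad\text{for all }w. \tag{7}$$
In the extremal networks, $A_w$ is the fraction of the PRUE travel time spent on the roads that group $w$ overloads. The overload factor is $s_w$, and the group's trip time grows by the factor $c_w$.

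**Theorem 3.** For every $\kappa>0$, $n\ge1$ and share vector $q$,
$$\Pi_{\kappa,n}(q)=\sup\Big\{\sum_wq_wc_w\ :\ (A,s)\text{ satisfies (7)}\Big\}.$$
The value is approached on acyclic networks.

*Proof.* **Lower bound.** Let $(A,s)$ satisfy (7). For fixed $s$, the constraints are affine in $A$ and strict at $A=0$. So we may shrink $A$ slightly and then increase $s$ slightly to make every $s_w/q_w$ rational. This keeps (7) and changes the objective arbitrarily little.

Let $Q=1$, and choose $k$ so that every $m_w=kq_w/s_w$ is an integer. In Lemma 2, take
$$g_w(v)=A_w(kv)^n,\qquad b=1-\sum_wA_w,\qquad d_w=\frac{q_wc_w}{s_w}-A_ws_w^n .$$
The first two constraints in (7) give $b\ge0$ and $d_w\ge0$. We have $g_w(z)=A_w$ and $g_w(u_w)=A_ws_w^n$, so the two definitions of $Y$ agree. Moreover, $\sigma_0=1/k$ and $\sigma_w=c_w/k$.

The equality in (3) is now the definition of $c_w$, and the inequality in (3) is the third constraint in (7). Lemma 2 gives the limiting ratio $\sum_wq_wc_w$.

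**Upper bound.** Take a UE-PE-X flow, and scale the times so that $Z(v^0)=1$. Let $C_w=\sum_at_a(v_a)x_a^w$. We construct $(A,s)$ satisfying (7) with $C_w\le q_wc_w$ for all $w$.

The groups have the same endpoints. So $q_wv^0$ is a feasible flow for group $w$, and every path takes at least $1/Q$ at $v^0$. With Lemma 1(a), these facts give
$$C_w\le\sum_at_a(v_a)\big(rq_wv_a^0-\kappa\min\{x_a^w,q_wv_a^0\}\big),\qquad \sum_at_a(v_a^0)x_a^w\ge q_w. \tag{8}$$

Write $\Delta_a=t_a(v_a)-t_a(v_a^0)$, and let
$$\mathcal A^+=\{a:\Delta_a>0,\ v_a^0>0\},\qquad \mathcal A^-=\{a:\Delta_a<0\}.$$
For $a\in\mathcal A^+$, put $\xi_a=v_a/v_a^0>1$ and $y_a^w=x_a^w/\xi_a$. Then
$$\sum_wy_a^w=v_a^0,\qquad \min\{x_a^w,q_wv_a^0\}\ge q_wy_a^w,\qquad t_a(v_a^0)\ge\frac{\Delta_a}{\xi_a^n-1}. \tag{9}$$
The last inequality uses $t_a\in\mathcal T_n$. Define
$$U_w=\sum_{a\in\mathcal A^+}y_a^w\Delta_a,\qquad R_w=\sum_{a\in\mathcal A^-}x_a^w|\Delta_a| .$$
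If $U_w\le R_w$, set $A_w=0$ and $s_w=1$. Otherwise set
$$s_w=\frac1{U_w}\sum_{a\in\mathcal A^+}y_a^w\Delta_a\xi_a>1,\qquad A_w=\frac{U_w-R_w}{s_w^n-1}.$$

The functions
$$\frac1{s^n-1}=\sum_{j\ge1}s^{-jn}\qquad\text{and}\qquad\frac s{s^n-1}=\sum_{j\ge1}s^{1-jn} \tag{10}$$
are convex on $(1,\infty)$. When $A_w>0$, we apply (9) and Jensen's inequality with weights $y_a^w\Delta_a/U_w$ to obtain
$$\sum_{a\in\mathcal A^+}y_a^wt_a(v_a^0)\ge A_w,\qquad \sum_{a\in\mathcal A^+}x_a^wt_a(v_a^0)\ge A_ws_w. \tag{11}$$
Add $U_w$ to the first inequality and $s_wU_w$ to the second. Since $U_w\ge A_w(s_w^n-1)$, we get
$$\sum_{a\in\mathcal A^+}y_a^wt_a(v_a)\ge A_ws_w^n,\qquad C_w\ge A_ws_w^{n+1}. \tag{12}$$
Both (11) and (12) also hold when $A_w=0$. Summing the first part of (11) over $w$ gives $\sum_wA_w\le Z(v^0)=1$.

On $\mathcal A^-$ we have $v_a^0>v_a$. Hence
$$\sum_at_a(v_a)v_a^0=1+\sum_av_a^0\Delta_a\le1+\sum_w(U_w-R_w)\le Y.$$
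Combining this with (8), (9) and (12) gives $C_w\le q_wc_w$. The second constraint in (7) then follows from (12).

If $A_w=0$, the third constraint holds because $c_w=rY>1$. If $A_w>0$, the second part of (8) gives
$$q_wc_w\ge C_w\ge q_w+\sum_ax_a^w\Delta_a\ge q_w+s_wU_w-R_w\ge q_w+A_ws_w(s_w^n-1).$$
So (7) holds, and $Z(v)=\sum_wC_w\le\sum_wq_wc_w$. ∎

For equal shares, the program reduces to one variable. For $1<\bar r\le r$, let $s_*$ be the solution in $(\bar r,\infty)$ of
$$s^n=\frac{r(s-1)}{s-\bar r}.$$
It exists and is unique, since the left side increases without bound and the right side decreases from $+\infty$. Define
$$\psi(s)=\frac{rs^{n+1}}{r+s^n(s-\bar r)},\qquad \Gamma(\bar r)=\max_{\bar r\le s\le s_*}\psi(s).$$
Differentiating $1/\psi$ shows that the maximum is at the point of $[\bar r,s_*]$ nearest to $((n+1)r/\bar r)^{1/n}$. The endpoint values are $\bar r^{\,n+1}$ and $s_*^n$.

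**Corollary 1.** For $K\ge2$ groups of equal size,
$$\Pi_{\kappa,n}\big(\tfrac1K,\dots,\tfrac1K\big)=\Gamma\big(r-\tfrac\kappa K\big).$$
As $K\to\infty$, this tends to $\Gamma(r)=\mathsf{PoSat}_\kappa(\mathcal T_n)$. In particular, for every $\kappa$ and $n$, the price of satisficing is approached on acyclic networks with a single OD pair.

The value of $\mathsf{PoSat}_\kappa(\mathcal T_n)$ is due to Cheng and Jiang (2026), who prove tightness for every $\kappa$ in general congestion games. They also give single-OD Braess networks whose loss has order $\sqrt\kappa$.

For arbitrary shares, we describe both ends of the range of $\kappa$.

**Corollary 2.** Fix $n$ and $q$.

(a) As $\kappa\to0$, we have $\Pi_{\kappa,n}(q)=1+(\gamma+o(1))\sqrt{n\kappa}$, where $\gamma>0$ is given by
$$\gamma^2=\sup_{\theta\in(0,1]^K}\frac{1-\sum_wq_w^2\theta_w}{\sum_wq_w/\theta_w}.$$
For one group, $\gamma=\frac12$. If every $q_w\le\frac12$, then $\gamma^2=1-\sum_wq_w^2$.

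(b) For every $\kappa>0$, we have $\Pi_{\kappa,n}(q)\ge\big(1+\kappa(1-\max_wq_w)\big)^{n+1}$. If $K\ge2$, then $\Pi_{\kappa,n}(q)=\Theta(\kappa^{n+1})$ as $\kappa\to\infty$.

When no group is a majority, $\gamma^2$ is therefore the probability that two random drivers belong to different groups. The appendices prove both corollaries.

### 4.5 General Cases with Distinct OD Pairs

The term $-\kappa A_ws_w^n$ in Theorem 3 arises because group $w$ can compare its own paths with alternatives that share some of its roads. It cannot misjudge one shared road in two different ways.

We remove this overlap by letting two OD pairs exchange roads. Such an exchange also drives the circular network of Christodoulou et al. (2011), where the number of OD pairs grows as $\kappa\to0$. Travel in opposite directions makes two pairs enough.

**Theorem 4.** If $\mathcal T$ contains the constants, then
$$\mathsf{PoPE}^X_\kappa(\mathcal T)=\mathsf{PoSat}_\kappa(\mathcal T).$$
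The supremum on the left is the same over networks with just two OD pairs, $(O,D)$ and $(D,O)$, of equal demand.

*Proof.* Take any instance with an MSatUE $u$ and a PRUE $z$. By (2), it suffices to approach $Z(u)/Z(z)$ by UE-PE-X flows with two OD pairs. We keep only the list of triples $(t_a,u_a,z_a)$. By Lemma 1(c) and (1),
$$\sum_au_at_a(u_a)\le r\sum_az_at_a(u_a),\qquad \sum_az_at_a(z_a)\le\sum_au_at_a(z_a). \tag{13}$$
Append the triple $(\delta,\sqrt r,1)$, where $\delta$ is a small positive constant function. This makes both inequalities strict. We can then move all $u_a$ and $z_a$ to nearby positive rationals while keeping (13). The ratio changes arbitrarily little.

Choose $Q$ so that all $m_a=Q/u_a$ and $k_a=Q/z_a$ are integers. Let $N$ be a common multiple of these integers.

**Sections.** For each triple $a$, build a section with a left terminal, a right terminal and $N$ disjoint arcs $e_1,\dots,e_N$, each with function $t_a$. Add the following connectors of zero time, whenever both ends exist.

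- *Rightward:* from the left terminal to the tail of $e_i$ for $i\le m_a$; from the head of $e_i$ to the tail of $e_{i+m_a}$; and from the head of $e_i$ to the right terminal for $i>N-m_a$.
- *Leftward:* from the right terminal to the tail of $e_i$ for $i>N-k_a$; from the head of $e_i$ to the tail of $e_{i-k_a}$; and from the head of $e_i$ to the left terminal for $i\le k_a$.

A simple path from left to right starts at an index of at most $m_a$. It raises the index by at most $m_a$ at each step and ends above $N-m_a$. So it uses at least $N/m_a$ of the arcs $e_i$. The rightward connectors partition these arcs into $m_a$ paths that use exactly this number.

Likewise, a path from right to left uses at least $N/k_a$ of the arcs. The leftward connectors partition them into $k_a$ paths that attain this number.

**The network.** Put the sections in series to form a highway. Join $O$ and $D$ by two copies of the highway, one with its left end at $O$ and the other with its left end at $D$. Give each OD pair demand $Q$. Every simple path of a pair crosses all sections of one copy rightward, or all sections of the other copy leftward.

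**The PRUE.** Send both pairs leftward, splitting evenly over the $k_a$ paths in each section. The pairs occupy different copies, and every arc of type $a$ carries $z_a$. A used path takes $\frac NQ\sum_az_at_a(z_a)$, and no leftward path takes less. A rightward path takes at least $\frac NQ\sum_au_at_a(z_a)$. By (13), this flow is a PRUE.

**The UE-PE-X flow.** Send both pairs rightward, splitting evenly over the $m_a$ paths in each section. Every arc of type $a$ now carries $u_a$. Give each pair multiplier $1$ on the copy it uses and $r$ on the other copy. A used path takes $\frac NQ\sum_au_at_a(u_a)$, and no rightward path takes less. A leftward path is perceived to take at least $r\frac NQ\sum_az_at_a(u_a)$. By (13), this flow solves UE-PE-X.

The ratio of the two total travel times is $\sum_au_at_a(u_a)\big/\sum_az_at_a(z_a)$, as required. ∎

The proof uses only (13). Hence UE-PE-X, MSatUE and the necessary condition in Lemma 1(c) all have the same worst case.

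### 4.6 Illustrative Examples

**Example 1.** The bound $(1+\kappa)^{n+1}$ for UE-PE-V does not extend from monomials to affine functions, even on three nodes. Take arcs $O\to D_1$, $D_1\to D_2$ and $O\to D_2$ with times $v$, $12$ and $15$. The demands from $O$ are $3$ to $D_1$ and $1$ to $D_2$. The PRUE uses the direct arcs and has total time $24$.

Let $\kappa=1/15$, and let everyone perceive the time of $O\to D_2$ as $16$. Routing all traffic through $D_1$ is then an equilibrium, with total time $28$. The ratio $7/6$ equals the value in Theorem 2 and exceeds $(16/15)^2$.

**Example 2.** Theorem 4 concerns worst cases over all networks. On a given network, UE-PE-X can miss the entire loss. We adapt the circular network of Christodoulou et al. (2011).

Let $r=m/l$ with integers $m>l\ge1$. Take a directed cycle on $m+1$ nodes with arc times $v^n$. Each node $i$ sends one unit to a private destination, which is entered by arcs of zero time from nodes $i+l$ and $i+m$ (indices are cyclic).

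Each pair has two paths, and the longer one contains all cycle arcs of the shorter. Every cycle arc always carries at least $l$ units. So the shorter path is strictly better under any positive multipliers, and the only UE-PE-X flow is the PRUE. Yet sending everyone on the longer path is an MSatUE with ratio $(1+\kappa)^{n+1}$.

## 5 Numerical Bounds

Table 1 evaluates our formulas. All price columns except the monomial one refer to $\mathcal T_n$.

**Table 1.** Worst-case prices, rounded, and the earlier bound (5).

| $n$ | $\kappa$ | One perception, monomials | One perception, bound (5) | One perception, exact | Two equal groups | Five equal groups | Two OD pairs (= PoSat) |
|---|---|---|---|---|---|---|---|
| 1 | 0.1 | 1.002 | 1.424 | 1.216 | 1.311 | 1.387 | 1.432 |
| 1 | 1 | 1.125 | 2.286 | 2.207 | 2.783 | 3.361 | 4 |
| 4 | 0.1 | 1.001 | 2.303 | 1.412 | 1.699 | 1.957 | 2.125 |
| 4 | 1 | 1.077 | 3.636 | 3.051 | 7.899 | 18.896 | 32 |

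For quartic travel times and a common error of at most 10%, bound (5) allows a loss of 130%, while the true worst case is 41%. Errors of the same size can cost 70% with two equal groups and 112% with two OD pairs.

## 6 Concluding Remarks

For separable travel times, we have found the exact worst cases of both perception models of Takalloo and Kwon (2020). With polynomial travel times and small errors, a common perception can cause asymptotically half of the loss that satisficing can. The other half requires drivers to disagree, either through many groups on one trip or through two different trips.

Three questions remain. We have not determined whether equal shares are the worst division into $K$ groups for every $\kappa$. A fixed number of destinations served from a common origin falls between Theorems 3 and 4, and we do not know its exact price. Finally, our upper bounds rely on separability, so asymmetric travel times need a different argument.

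## Appendix A. Proof of Corollary 1

Let $\epsilon=1/K\le\frac12$ and $\bar r=r-\kappa\epsilon$.

**Lower bound.** For $s\in[\bar r,s_*]$, put $A=r/(r+s^n(s-\bar r))\le1$. Take $A_w=A/K$ and $s_w=s$. Then
$$c_w=r+A(\bar rs^n-r)=As^{n+1}=\psi(s),$$
so the second constraint in (7) holds with equality. The third reduces to $As\ge1$, which holds because $s\le s_*$.

**Upper bound.** Let $(A_w,s_w)_w$ satisfy (7). Write $P_w=A_w(s_w^n-1)$ and $P=\sum_wP_w$. The objective is
$$C=r+\bar rP-\kappa\epsilon\sum_wA_w .$$
Since $\Gamma(\bar r)\ge s_*^n\ge r$, we may assume $C>r$. In particular, $P>0$.

Put $s=\sum_wP_ws_w/P>1$ and $A=P/(s^n-1)$. By the convexity in (10), we have $A\le\sum_wA_w$ and $As\le\sum_wA_ws_w$. Summing the constraints in (7) therefore gives
$$A\le1,\qquad As^{n+1}\le C,\qquad As(s^n-1)\le C-1,\qquad C\le r+A(\bar rs^n-r). \tag{14}$$
As $C>r$, we have $\bar rs^n>r$. We substitute one of the three bounds on $A$ into the last inequality.

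- If $s\le\bar r$, the first gives $C\le\bar rs^n\le\psi(\bar r)$.
- If $\bar r\le s\le s_*$, the second gives $C\le\psi(s)$.
- If $s\ge s_*$, the third gives $(C-1)(1-\eta(s))\le\kappa$, where $\eta(s)=\dfrac{\bar rs^n-r}{s(s^n-1)}$.

It remains to finish the third case. Put $\tau=s_*^n$. The equation for $s_*$ gives $1-\eta(s_*)=\kappa/(\tau-1)$. So $C\le\tau=\psi(s_*)$ follows if $\eta$ decreases on $[s_*,\infty)$. We have
$$s^2\eta'(s)=-\bar r+\kappa\epsilon\,\frac{(n+1)s^n-1}{(s^n-1)^2},$$
and the fraction decreases in $s>1$. Since $\epsilon\le\frac12$, the equation for $s_*$ also gives
$$(\tau-1)(s_*-1)=\kappa\big((1-\epsilon)\tau+s_*-1\big)\ge\kappa\epsilon(\tau+s_*-1).$$
Multiplying by $(\tau-1)/(s_*-1)$, which is at least $n$, yields $(\tau-1)^2\ge\kappa\epsilon((n+1)\tau-1)$. Hence $s^2\eta'(s)\le1-\bar r<0$ for $s\ge s_*$, as required.

**The limit.** Take an MSatUE in any instance with functions in $\mathcal T_n$, normalized so that $Z(v^0)=1$. Suppose $C=Z(v)>r$. Repeat the upper-bound proof of Theorem 3 with all traffic as one group, using Lemma 1(c) and (1) in place of (8). This gives (14) with $\bar r=r$. The three cases above remain valid for $\epsilon=0$, so $\mathsf{PoSat}_\kappa(\mathcal T_n)\le\Gamma(r)$.

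Conversely, merging $K$ equal groups turns their UE-PE-X flow into an MSatUE for one OD pair. Since $s_*$, and hence $\Gamma$, is continuous in $\bar r$, we have $\Gamma(r-\kappa/K)\to\Gamma(r)$. ∎

## Appendix B. Proof of Corollary 2

**(a)** Write $P_w=A_w(s_w^n-1)$ and $P=\sum_wP_w=Y-1$. Since $0\le A_ws_w^n\le Y$, each $c_w$ lies between $1+P$ and $r(1+P)$. It therefore suffices to estimate the largest feasible $P$. The third constraint in (7) reads
$$(P_w-q_wP)+(s_w-1)P_w\le\kappa q_w(Y-A_ws_w^n). \tag{15}$$
Summing over $w$ gives
$$\sum_w(s_w-1)P_w\le\kappa\Big(Y-\sum_wq_wA_ws_w^n\Big). \tag{16}$$

For the upper bound, suppose that feasible points satisfy $P\ge\delta\sqrt{n\kappa}$ along a sequence $\kappa\to0$, with $\delta>0$ fixed. Then $\kappa Y/P\to0$. By (15), we have $P_w/P\le q_w+o(1)$. Both $P_w/P$ and $q_w$ sum to one, so $P_w/P\to q_w$.

Now (16) gives $s_w\to1$, and hence $Y\to1$ and $c_w\to1$. Pass to a subsequence on which $A_w\to q_w\theta_w$. The second constraint in (7) gives $\theta_w\le1$. Moreover,
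$$(s_w-1)P_w=(1+o(1))\frac{P_w^2}{nA_w}\ge(1+o(1))\frac{\kappa\delta^2q_w^2}{A_w}.$$
Divide (16) by $\kappa$ and pass to the limit. We find that every $\theta_w>0$ and
$$\delta^2\sum_w\frac{q_w}{\theta_w}\le1-\sum_wq_w^2\theta_w.$$
Thus $\delta\le\gamma$.

For the lower bound, let $0<\delta<\gamma$. Choose $\theta\in(0,1)^K$ such that the numbers
$$e_w=q_w\big(1-q_w\theta_w-\delta^2/\theta_w\big)$$
have a positive average $\bar e$. Set $A_w=q_w\theta_w$. For small $\kappa$, define $s_w>1$ through
$$P_w=q_w\delta\sqrt{n\kappa}+\kappa(e_w-\bar e).$$
Then $P=\delta\sqrt{n\kappa}$. The right side of (15) exceeds the left side by $\kappa(\bar e+o(1))$. The other constraints hold for small $\kappa$ because every $\theta_w<1$. This proves the expansion.

For $K=1$, we get $\gamma^2=\max_\theta\theta(1-\theta)=\frac14$. Now let every $q_w\le\frac12$, and put $H=\sum_wq_w^2\le\frac12$. Since $q_w\le1-H$,
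$$\frac{1-H}{\theta_w}+q_w\theta_w\ge1-H+q_w\quad\text{for }0<\theta_w\le1 .$$
Multiplying by $q_w$ and summing gives $\gamma^2\le1-H$. The choice $\theta=(1,\dots,1)$ gives equality.

**(b)** Take $A_w=q_w$ and $s_w=s=1+\kappa(1-\max_jq_j)$. Then $Y=s^n$ and $c_w=(r-\kappa q_w)s^n\ge s^{n+1}$. So (7) holds, and the objective is at least $s^{n+1}$. For the matching order, Corollary 1 and (2) give $\Pi_{\kappa,n}(q)\le\Gamma(r)$, and $\Gamma(r)=r^{n+1}$ once $r^n\ge n+1$. ∎
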